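\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ra}{\rightarrow}
\newcommand{\cc}{\,\|\,}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tI}{\mathsf{I}}
\newcommand{\NR}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ed}{\epsilon_d}
\allowdisplaybreaks

\begin{document}

\title{On the Typical Bias of Directed Information Estimators:\\ A Min-Cut Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard estimators of directed information treat the recipient as a Markov process. This is generically false, but the size of the resulting bias has been known only through bounds and simulations. We determine it for most parameters of any network with long memory. Fix a graph, draw the transition tables of an order-$d$ Markov network at random, for example from Lebesgue measure, and let $d$ grow. We show that the entropy of every set of variables is given by a minimum cut in the unrolled Bayesian network. Every directed information rate converges to a constant, which is zero exactly when d-separation holds in a graph pruned by a minimum cut. The bias is either exponentially small in $d$ or of constant order, according to an explicit criterion. Under Lebesgue measure it vanishes for any two processes, while in a binary network with self-loops it persists exactly when the source drives at least three other processes. A persistent bias is unaffected by longer windows until the window reaches a critical multiple of $d$. In contrast, the partial directed information is accurate at an order that does not grow with $d$.
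\end{abstract}

\section{Introduction}
Directed information (DI) \cite{marko,massey} measures how much one process helps to predict another, and is a standard tool for inferring networks from time series \cite{quinn,tsur}. The estimators in common use \cite{jiao,ks} fit finite windows to both the joint process and the recipient. Even when the joint process is Markov of order $d$, however, the recipient is only a hidden Markov process. Schamberg and Coleman \cite{sc} used d-separation to study when the recipient is Markov, and showed for $d=1$ that the exceptions to the graphical criterion have Lebesgue measure zero. They bounded the DI above by the truncated DI (TDI), which is what windowed estimators converge to, and below by a new partial DI (PDI). They then asked how far apart these quantities are, and simulated pairs of processes with uniformly random parameters and $d\le2$. A measure-zero theorem cannot answer that question, since a quantity may be nonzero for almost all parameters and yet tiny for most of them.

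Earlier work gives upper bounds on the bias, but not its value. The TDI and PDI correspond to Birch's bounds on a hidden Markov entropy rate \cite{birch}, and the argument of \cite{sklv,hjw} bounds their errors at order $k$ by $O(d/k)$. Concentration results such as \cite{santana} concern the sampling error. In the literature on Bayesian networks, Meek \cite{meek} observed that his measure-zero theorem leaves near violations of faithfulness as the real issue. Such violations have been studied for Gaussian and discrete models in \cite{uhler,klimova}. We know of no earlier result that gives the typical value of the DI, or of its bias, for a general network.

Here we find these values for every graph in the limit of long memory. Theorem~\ref{thm:cut} shows that for most parameters all entropies in the unrolled network are given by minimum cuts, so that the graph determines the amount of dependence as well as its presence. Theorem~\ref{thm:rate} gives entropy rates and DI rates with exponentially small error, and Theorem~\ref{thm:sep} characterizes the DI rates that stay away from zero. These results allow unobserved processes. Theorems~\ref{thm:bias} and~\ref{thm:window} then determine when the TDI is biased and how long a window is needed to remove the bias. They also show that the PDI has exponentially small error in $k$ at a rate independent of $d$, up to a term exponentially small in $d$. As an example, take four binary processes on a complete graph. For most parameters the TDI is biased at every window from $d$ to $9.7d$, and asymptotically unbiased from $9.8d$ on.

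The proofs treat the tables as a random code. We use Gallager's fractional moments \cite{gallager}, soft covering \cite{hanverdu}, and the classification of competing codewords by the nodes that can distinguish them \cite{adt}. The closest precedent for our formula is the output entropy of a random block code in \cite[Lemma~1]{bek}, which is a minimum of two terms. Cut formulas also govern random tensor networks \cite{hayden} and generic ranks in Gaussian models \cite{trek}, and abrupt transitions at entropic times occur in random Markov chains \cite{bcs}. The added difficulties here are that the same tables are reused at all times, with feedback, and that the stationary law depends on all of the tables.

\section{Preliminaries}
\subsection{Notation}
We consider jointly stationary processes $S_v=(S_{v,t})_{t\in\mathbb Z}$ indexed by a finite set $V$. Process $v$ takes values in $\{0,\dots,a_v-1\}$, where $a_v\ge2$. Logarithms are natural, $\ell_v\triangleq\log a_v$, and $\Lambda\triangleq\prod_va_v$. For $A\subseteq V$, we write $S_{A,t}$ for the values at time $t$, $S_{A,s}^t$ for those at times $s,\dots,t$, and $S_A^t$ for the whole history through time $t$. For $R\subseteq V\times\mathbb Z$ we write $S_R=(S_u)_{u\in R}$. Sums over processes are abbreviated as in $\ell(A)=\sum_{v\in A}\ell_v$.

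\subsection{Directed Information}
Let $X,Y,Z\subseteq V$ be disjoint. The causally conditional entropy rate and DI rate are
\begin{equation}
\bar H(X\cc Z)\triangleq H(S_{X,0}\mid S_X^{-1},S_Z^0),\qquad
\bar I(Y\ra X\cc Z)\triangleq\bar H(X\cc Z)-\bar H(X\cc Y\cup Z).
\end{equation}
The entropy rate is $\bar H(X)=\bar H(X\cc\emptyset)$. The TDI and PDI rates of order $k$ \cite{sc} are
\begin{align}
\bar I_T^{(k)}&\triangleq I(S_{X,0};S_{Y,-k}^0\mid S_{X,-k}^{-1},S_{Z,-k}^0),\\
\bar I_P^{(k)}&\triangleq I(S_{X,0};S_{Y,-k}^0\mid S_X^{-1},S_Y^{-k-1},S_Z^0).
\end{align}
As the sample size grows, the plug-in estimator with window $k$ converges to $\bar I_T^{(k)}$. By its \emph{bias} we mean $\bar I_T^{(k)}-\bar I(Y\ra X\cc Z)$.

\subsection{Random Bayesian Networks}
Fix a directed graph $G$ on $V$ in which every $v$ has a nonempty parent set $\pa(v)$. Cycles and self-loops are allowed. The unrolled network has nodes $u=(v,t)$ with parents $\pa(u)=\pa(v)\times[t-d,t-1]$. A value of $S_{\pa(u)}$ is a \emph{context} of $v$. The parameter $\theta$ assigns to each $v$ and each of its contexts a probability vector, which we call a \emph{row}. Given the past, the variables $S_{v,t}$, $v\in V$, are drawn independently from the rows of their contexts.

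We draw the rows independently, those of $v$ from a prior $\mu_v$. We assume that $\mu_v$ has full support on the simplex, gives no mass to its boundary, and has the uniform vector as its mean. Every symmetric Dirichlet prior qualifies. Taking each $\mu_v$ uniform gives normalized Lebesgue measure on the parameters, which is the measure used in \cite{sc}. Let $h_v$ be the mean entropy of a row drawn from $\mu_v$, and let $g_v\triangleq\ell_v-h_v$. Both are positive.

Since the rows are positive, there is a unique stationary law $P_\theta$. The symbols $H$ and $I$ refer to $P_\theta$ and are thus functions of $\theta$, while $\E$ and ``with probability'' refer to the draw of $\theta$. We let $d\ra\infty$ with $G$, the alphabets and the priors fixed. Constants $C,c>0$ depend only on these fixed data and may change between lines.

A function of $\theta$ is \emph{negligible} if for each $\delta>0$ there is $b>0$ such that, for all large $d$, its absolute value is at most $e^{-bd}$ with probability at least $1-\delta$. We write $\ed$ for any negligible quantity.

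\begin{definition}
For finite sets $R,U\subseteq V\times\mathbb Z$, let
\begin{equation}
\cost(U)\triangleq\sum_{u=(v,t)\in U}\big(\ell_v-g_v\ind\{\pa(u)\subseteq U\}\big),\qquad
\cut(R)\triangleq\min_{U\supseteq R}\cost(U).
\end{equation}
\end{definition}
\noindent Thus a node of $U$ costs $h_v$, plus $g_v$ if an edge enters it from outside $U$. Both functions are subadditive and invariant under time shifts. Their analogues per unit time are as follows.

\begin{definition}
For $X\subseteq U\subseteq V$, let $\inn U\triangleq\{v\in U:\pa(v)\subseteq U\}$ and
\begin{equation}
F_U(X)\triangleq\ell(X)-g(X\cap\inn U),\qquad F(U)\triangleq F_U(U).
\end{equation}
The priors are \emph{noncritical} if, for every $A\subseteq V$, the minimum of $F(U)$ over $U\supseteq A$ is attained by only one set. That set is the \emph{closure} $\cl A$.
\end{definition}
\noindent We assume noncriticality from Section~\ref{sec:rates} on. It is automatic in the case of main interest.

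\begin{lemma}\label{lem:unif}
Under Lebesgue measure, $h_v=\sum_{j=2}^{a_v}1/j$ and the priors are noncritical.
\end{lemma}
\begin{proof}
The formula is the standard beta integral for the mean entropy of a uniform row. The function $F$ is submodular, because $\inn(U\cap W)=\inn U\cap\inn W$ and $\inn(U\cup W)\supseteq\inn U\cup\inn W$. So if there are two minimizers, their intersection and union give minimizers $U\subsetneq W$. Write $F(U)=h(\inn U)+\ell(U\setminus\inn U)$. Then $F(U)=F(W)$ says that the rational number $h(\inn W\setminus\inn U)$ is the logarithm of a rational number. Since $e^q$ is irrational for rational $q\ne0$, we get $\inn U=\inn W$. But then $F(W)-F(U)=\ell(W\setminus U)>0$.
\end{proof}

\section{Characterization of Typical Networks}
\subsection{Local Representation by a Random Tree}
We first show that a stationary path rarely uses a row twice. Let $L\triangleq\lfloor d/2\rfloor$. Let $\NR_n$ be the set of paths $s$ on $V\times[1-d,n]$ such that, for each $v$, the windows of length $L$ in $s_v$ are all distinct.

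\begin{lemma}\label{lem:norep}
For each $\delta>0$ there is $b>0$ such that, for all large $d$, with probability at least $1-\delta$ we have $P_\theta(\NR_n)\ge1-e^{-bd}$ for all $n\le e^{bd}$.
\end{lemma}
\begin{proof}
Call a row sharp if it has an entry above $1-\zeta$. Let $\tau$ be the largest probability of this under any $\mu_v$, so that $\tau\ra0$ as $\zeta\ra0$. The successive contexts of $v$ form a walk in a de Bruijn graph. That graph has at most $\Lambda^p$ simple cycles of length $p$, and at most $L\Lambda^{d+L}$ simple paths with at most $L$ vertices. Consider the event that some simple cycle has at least half of its rows sharp, or that one of these paths has at least $L/4$ sharp rows. Since $d\le3L$, its probability is at most
\[
\sum_{p\ge1}(2\Lambda\tau^{1/2})^p+(4\Lambda^4\tau^{1/4})^L.
\]
Choose $\zeta$, independently of $d$, so that this is at most $\delta/|V|$, and suppose the event occurs for no $v$.

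Loop erasure splits any walk with $L$ visits into simple cycles and one simple path. Hence at least $L/4$ of the visits are to rows that are not sharp. For any lag $p\ge1$, the partial products of
\[
\ind\{S_{v,t}=S_{v,t-p}\}\,(1-\zeta)^{-\ind\{\text{the row used at $(v,t)$ is not sharp}\}}
\]
over consecutive times form a supermartingale under $P_\theta$. Two given windows of length $L$ therefore agree with probability at most $(1-\zeta)^{L/4}\le e^{-\zeta d/12}$. A union bound over at most $|V|(n+d)^2$ pairs gives the claim with $b=\zeta/48$.
\end{proof}

This suggests a comparison with a network that never reuses a row. In the \emph{tree model}, time starts at $1$, and there is an independent row with law $\mu_v$ for each $v$, each $t\ge1$, and each value of the whole history $S_{\pa(v)}^{t-1}$. This model does not involve $d$. We write $\tE$ for expectation over its rows and path, and $\tH$ and $\tI$ for entropy and information conditional on the rows. The latter are deterministic numbers.

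In either model, let $\vartheta_u$ be the row that the path uses at node $u$. In the tree model the pairs $(\vartheta_u,S_u)$ are independent, and given these pairs the unused rows are still independent with laws $\mu_v$. Moreover, for $u=(v,t)$,
\begin{equation}\label{moments}
S_u\text{ is uniform},\qquad \tE[-\log\vartheta_u(S_u)]=h_v,\qquad \tE[1/\vartheta_u(S_u)]=a_v.
\end{equation}
For a path $s$ of the order-$d$ network, let $w_\theta(s)\triangleq\prod_{u\in V\times[1,n]}\vartheta_u(s_u)$. Then $P_\theta(s)\le w_\theta(s)$. This bound discards the stationary law of the initial window. Summing over that window costs a factor $\Lambda^d$, which we will absorb by making $n$ large.

\begin{lemma}\label{lem:local}
The quantity $\max_{R\subseteq V\times[1,L]}|H(S_R\mid S_V^0)-\tH(S_R)|$ is negligible.
\end{lemma}
\begin{proof}
For a tree $\T$ of rows of depth $L$, let $f(\T)\in[0,L\log\Lambda]$ be the entropy of $S_R$ under $\T$, so that $\tE f=\tH(S_R)$. Let $\T_j$ be the tree of rows of $\theta$ that can be used in the $L$ steps after time $jL$. It is determined by the path through time $jL$, and the mean of $f(\T_j)$ under $P_\theta$ is $H(S_R\mid S_V^0)$.

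Take $b$ from Lemma~\ref{lem:norep}, $J=\lfloor e^{bd/2}\rfloor$ and $n=JL$, and fix $s\in\NR_n$. A context in $\T_j$ for time $t$ has its oldest $L$ entries taken from $s$, and these entries identify $t$. Different histories at the same time also give different contexts. Hence $\T_0,\dots,\T_{J-1}$ consist of distinct rows, and are independent copies of the tree model. Factoring the expectation over $j$ and then summing over all $s$ gives, for real $\lambda$,
\[
\E\sum_{s\in\NR_n}w_\theta(s)\exp\Big(\lambda\sum_{j<J}\big(f(\T_j)-\tE f\big)\Big)\le\Lambda^d\big(\tE e^{\lambda(f-\tE f)}\big)^J.
\]
Consider the event that $s\in\NR_n$ and the average of the $f(\T_j)$ differs from $\tE f$ by more than $J^{-1/3}$. By Hoeffding's lemma, its $P_\theta$-probability has expectation at most $2\Lambda^d\exp(-2J^{1/3}/(L\log\Lambda)^2)$. By Markov's inequality and a union bound over the $2^{|V|L}$ sets $R$, all these probabilities are at most $e^{-d}$ with probability tending to one. On the event of Lemma~\ref{lem:norep}, the maximum in the statement is then at most $J^{-1/3}+(e^{-d}+e^{-bd})L\log\Lambda$.
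\end{proof}

\noindent In particular, $H(S_u\mid S_{\pa(u)})=h_v+\ed$. It follows that for $X\subseteq U\subseteq V$,
\begin{equation}\label{onestep}
H(S_{X,0}\mid S_{U,-d}^{-1})\le F_U(X)+\ed.
\end{equation}

\subsection{A Min-Cut Formula for All Entropies}
We can now describe the entire entropy function of a typical network. The set $R$ below is arbitrary, so the result covers unobserved processes, unequal windows and subsampled data.

\begin{theorem}\label{thm:cut}
With probability tending to one, the following holds for all $m\ge d$ and all $R\subseteq V\times[1,m]$:
\begin{equation}
|H(S_R)-\cut(R)|\le Cm\sqrt{\frac{\log d}{d}}.
\end{equation}
\end{theorem}
\begin{proof}
Let $h_*=\min_vh_v$ and $\rho=\sqrt{(\log d)/d}$. A minimizing set $U$ has $h_*|U|\le\cut(R)\le m\log\Lambda$. The chain rule in time order gives $H(S_R)\le H(S_U)\le\cut(R)+|U|\ed$, which proves the upper bound.

For the lower bound, suppose first that $m\le d^2$. Let $m'=\lceil m\log\Lambda/h_*\rceil$ and $n=d(m'+m)$. Divide $[1,n]$ into $d$ periods of length $m'+m$, and let $R'$ consist of a translate of $R$ in the last $m$ times of each period. Then $dH(S_R)\ge H(S_{R'})$. For $s\in\NR_n$, define
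\[
q(s)\triangleq P_\theta(S\in\NR_n,\ S_{R'}=s_{R'})\le\sum_{s'\in\NR_n:\ s'_{R'}=s_{R'}}w_\theta(s').
\]
We will bound a fractional moment of $q$ by grouping the competing paths $s'$.

\emph{Step 1: Overlap patterns.} For $u=(v,t)\in V\times[1,n]$, let $\sigma(u)=t'$ if the context of $s'$ at $u$ equals the context of $s$ at $(v,t')$ for some $t'\in[1,n]$. Otherwise let $\sigma(u)=\star$. The time $t'$ is unique because $s\in\NR_n$. Let $\Sigma$ be the set of patterns $\sigma$ that arise from some pair $s,s'\in\NR_n$ agreeing on $R'$.

Suppose $t_1<t_2<t_1+L$ and neither $\sigma(v,t_1)$ nor $\sigma(v,t_2)$ is $\star$. The two contexts of $s'$ overlap in at least $L$ times. Since $s\in\NR_n$, the shifts $\sigma(v,t_i)-t_i$ must be equal, and then all intermediate contexts match with the same shift. So on any $L$ consecutive times, $\sigma(v,\cdot)$ is specified by one interval and one shift, which leaves at most $n^3$ choices. As $d^2\le n\le Cd^3$,
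\begin{equation}\label{count}
\log|\Sigma|\le3|V|\lceil n/L\rceil\log n\le C\rho^2n.
\end{equation}

\emph{Step 2: Each pattern defines a cut.} Call $u=(v,t)\in V\times[1,n]$ aligned if $\sigma(u)=t$. Let $U_\sigma$ be the union of $R'$ and the parent sets of all aligned nodes. Two paths with pattern $\sigma$ agree on $U_\sigma$, so $u$ is aligned if and only if $\pa(u)\subseteq U_\sigma$. Let $U_\sigma^+$ be the part of $U_\sigma$ at positive times. We claim that
\begin{equation}\label{gamma}
\Gamma_\sigma\triangleq\sum_{u=(v,t)\in U_\sigma^+}\big(\ell_v-g_v\ind\{u\text{ is aligned}\}\big)\ge d\cut(R).
\end{equation}
Consider one period. If $U_\sigma$ has a node at each of its first $m'$ times, the period contributes at least $m'h_*\ge\cut(R)$. Otherwise $U_\sigma$ has no node at some time $t_0$ among them. A parent set occupies $d$ consecutive times, so an aligned node after $t_0$ has all its parents after $t_0$. The part of $U_\sigma$ between $t_0$ and the end of the period therefore contributes exactly its own cost. It contains a translate of $R$, so this cost is at least $\cut(R)$.

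\emph{Step 3: The weight of a pattern.} Fix $s\in\NR_n$ and condition on the rows $\vartheta_u$ that it uses. Let $\omega_u=\vartheta_{v,\sigma(u)}$ if $\sigma(u)\ne\star$, and let $\omega_u$ be uniform otherwise. A path $s'\in\NR_n$ uses no row twice, so if it has pattern $\sigma$, the conditional mean of $w_\theta(s')$ is $\prod_u\omega_u(s'_u)$. We sum this product over all $s'$ that agree with $s$ on $U_\sigma$. The total weight of pattern $\sigma$ thus has conditional mean at most
\begin{equation}\label{weight}
\Lambda^d\prod_{u\in U_\sigma^+}\omega_u(s_u)=\Lambda^de^{-\Gamma_\sigma}D_0D_-D_+.
\end{equation}
Here $D_0$ is the product of $e^{h_v}\vartheta_u(s_u)$ over the aligned $u\in U_\sigma^+$. The factors $D_-$ and $D_+$ are the products of $a_v\vartheta_{v,\sigma(u)}(s_u)$ over those $u=(v,t)\in U_\sigma^+$ with $\sigma(u)<t$ and $\sigma(u)>t$, respectively.

Now evaluate these products on the independent pairs of the tree model. In $D_-$, the pair at the latest node $u$ enters only through $S_u$, and only in that node's factor. Since $S_u$ is uniform, this factor averages to one. Repeating the argument gives $\tE D_-=1$, and starting from the earliest node gives $\tE D_+=1$. By \eqref{moments}, the logarithms of the factors of $D_0$ are independent, centered, bounded above, and of finite variance. For $\rho\le1/3$, H\"older's inequality therefore gives
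\begin{equation}\label{holder}
\tE(D_0D_-D_+)^\rho\le(\tE D_0^{3\rho})^{1/3}\le e^{C\rho^2n}.
\end{equation}

\emph{Step 4: Summation.} We obtain
\begin{align}
\E\sum_{s\in\NR_n}P_\theta(s)q(s)^\rho
&\le\sum_{\sigma\in\Sigma}\E\sum_{s\in\NR_n}w_\theta(s)\big(\Lambda^de^{-\Gamma_\sigma}D_0D_-D_+\big)^\rho\label{s1}\\
&\le\Lambda^{2d}\sum_{\sigma\in\Sigma}e^{-\rho\Gamma_\sigma}\,\tE(D_0D_-D_+)^\rho\label{s2}\\
&\le\exp\big(-\rho d\cut(R)+C\rho^2n\big).\label{s3}
\end{align}
Inequality \eqref{s1} uses the subadditivity and concavity of $x^\rho$ together with \eqref{weight}. For \eqref{s2}, the rows used by a fixed $s\in\NR_n$ are independent, after which we sum over all $s$. Inequality \eqref{s3} follows from \eqref{count}, \eqref{gamma}, \eqref{holder} and $\rho^2n\ge m\log d$.

After increasing $C$ by one, Markov's inequality shows that the bound \eqref{s3} holds without the expectation, except with probability $d^{-m}$. Since $\sum_{m\ge d}2^{|V|m}d^{-m}\ra0$, it holds for all $R$ and $m\le d^2$ with probability tending to one. By Jensen's inequality,
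\[
H(S_{R'}\mid S\in\NR_n)\ge d\cut(R)-C\rho n+(1+1/\rho)\log P_\theta(\NR_n).
\]
We also have $H(S_{R'})\ge P_\theta(\NR_n)H(S_{R'}\mid S\in\NR_n)$. Lemma~\ref{lem:norep} now gives $H(S_{R'})\ge d\cut(R)-C\rho n$. Dividing by $d$ proves the lower bound for $m\le d^2$.

For $m>d^2$, split $R$ into at most $2m/d^2$ parts $R_i$ lying in consecutive intervals of length $d^2$. The Markov property gives $H(S_R)\ge\sum_i(H(S_{R_i})-d\log\Lambda)$. The result follows because $\sum_i\cut(R_i)\ge\cut(R)$.
\end{proof}

\subsection{Entropy Rates and Directed Information Rates}\label{sec:rates}
Causal conditioning depends on single time steps, which Theorem~\ref{thm:cut} does not resolve. For this we analyze the tree model more closely. Let $e_k(A)\triangleq\tH(S_{A,k}\mid S_A^{k-1})$. The rows that extend a given history form a new copy of the tree model, so
\begin{equation}\label{shift}
\tH(S_{A,n}\mid S_A^{n-1},S_V^{n-k})=e_k(A)\qquad(n\ge k).
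\end{equation}
In particular, $e_k(A)$ is nondecreasing in $k$.

Given the rows, let $p$ be the law of the path. Let $r_U$ be the law on paths of $U$ under which the processes in $\inn U$ use their rows and the others are independent and uniform. Then $r_U(S_U^k)=\prod_{t\le k}\phi_t(U)$, where
\[
\phi_t(U)\triangleq\prod_{v\in\inn U}\vartheta_{v,t}(S_{v,t})\prod_{v\in U\setminus\inn U}a_v^{-1}.
\]
By \eqref{moments}, $\tE[-\log\phi_t(U)]=F(U)$ and $\tE[1/\phi_t(U)]\le\Lambda$. Hence
\begin{equation}\label{div}
F(U)-e_t(U)=\tE\,D\big(p(S_{U,t}\mid S_U^{t-1})\,\big\|\,r_U(S_{U,t}\mid S_U^{t-1})\big).
\end{equation}
The next lemma says that an observer of $A$ can decode $\cl A$, and that everything outside $\cl A$ acts as noise.

\begin{lemma}\label{lem:tree}
Let $U=\cl A$. For all $j\le n$ and $k\ge1$,
\begin{align}
\tH(S_U^j\mid S_A^n)&\le Ce^{-c(n-j)},\label{decode}\\
0\le F(U)-e_k(A)&\le Ce^{-ck}.\label{cover}
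\end{align}
\end{lemma}
\begin{proof}
If $A\subseteq W\ne U$, then $F(W)>F(U)$. The function $\rho\mapsto\tE(\phi_t(W)/\phi_t(U))^\rho$ is finite on $[0,1]$, equals one at zero, and has negative derivative there. So we can fix $\rho,\beta\in(0,1)$ such that it is at most $\beta$ for every such $W$.

\emph{A bound on competing paths.} Let $S'$ equal $S$ through time $i$ and then continue independently of $S$ given the rows. The continuation may be drawn either on $V$ from $p$ or on $U$ from $r_U$. Write $P'$ for its law given the rows and $S$, and let $W_t$ be the set of processes on which $S'$ and $S$ agree through time $t$. Define
\[
N\triangleq\frac{P'(A\subseteq W_t\ne U\text{ for all }i<t\le i+m)}{\prod_{t=i+1}^{i+m}\phi_t(U)}.
\]
There are at most $(m+1)^{|V|}$ decreasing sequences $(W_t)$, and each changes at most $|V|$ times. Fix one, condition on the pairs $(\vartheta_u,S_u)$, and average over the unused rows. At a time with $W_t=W_{t-1}$, the processes of $S'$ in $\inn W_t$ use the same rows as $S$, while the rest of $W_t$ have uniform averaged laws. Such a time contributes a factor of at most $\phi_t(W_t)$ to the probability of the sequence. Any other time contributes at most one. Subadditivity and concavity of $x^\rho$ give
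\begin{equation}\label{compete}
\tE N^\rho\le(m+1)^{|V|}\Lambda^{|V|}\beta^{m-|V|}\le Ce^{-cm}.
\end{equation}

\emph{Proof of \eqref{decode}.} Draw $S'$ from $r_U$ with $i=t-1$ and $m=n-t+1$. Under $r_U$, the posterior probability of the true $S_{U,t}$ given $S_U^{t-1}$ and $S_A^n$ is at least $1/(1+N)$. Entropy is at most cross entropy, so
\[
\tH(S_{U,t}\mid S_U^{t-1},S_A^n)\le\tE\log(1+N)\le\rho^{-1}\tE N^\rho\le Ce^{-c(n-t)}.
\]
Summing over $t\le j$ gives \eqref{decode}.

\emph{Proof of \eqref{cover} with $U$ in place of $A$.} Draw $S'$ from $p$ with $i=0$. Let
\[
M_k=p(S_U^k)/r_U(S_U^k),\qquad N_k=P'(W_k\supsetneq U)/r_U(S_U^k).
\]
Then $N_k\le M_k$ and $\tE M_k^{-1}=1$, and \eqref{compete} gives $\tE N_k^\rho\le Ce^{-ck}$. The ratio $M_{k+1}/M_k$ is the mean, under $P'(\,\cdot\mid W_k\supseteq U)$, of
\[
\prod_{v\in U\setminus\inn U}a_v\vartheta'_{v,k+1}(S_{v,k+1}),
\]
where $\vartheta'$ denotes the rows used by $S'$. This product is at most $\Lambda$. If $W_k=U$, none of its rows is used by $S$, so it averages to one over the unused rows of time $k+1$. The ratio therefore averages to at most $1+\Lambda N_k/M_k$. By the Jensen and Cauchy--Schwarz inequalities,
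\begin{equation}\label{closed}
F(U)-e_{k+1}(U)=\tE\log\frac{M_{k+1}}{M_k}\le\Lambda\,\tE\Big(\frac{N_k}{M_k}\Big)^{\rho/2}\le\Lambda\big(\tE N_k^\rho\big)^{1/2}\le Ce^{-ck}.
\end{equation}
The left side is nonnegative by \eqref{div}.

\emph{Proof of \eqref{cover}.} By \eqref{decode} and \eqref{closed}, $\tH(S_A^n)=nF(U)+O(1)$, so $e_n(A)$ increases to $F(U)$. For $n\ge k$ and $j=n-\lceil k/2\rceil$, \eqref{shift} and the chain rule give
\begin{align*}
e_n(A)-e_k(A)&=\tI(S_{A,n};S_V^{n-k}\mid S_A^{n-1})\\
&\le\tH(S_U^j\mid S_A^{n-1})+\tI(S_{U,j+1}^n;S_V^{n-k}\mid S_U^j)\\
&\le Ce^{-ck}+\sum_{t>k/2}\big(F(U)-e_t(U)\big).
\end{align*}
Apply \eqref{closed} and let $n\ra\infty$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $X,Z\subseteq V$ be disjoint and $A=X\cup Z$. The limit $\eta(X\cc Z)\triangleq\lim_k\tH(S_{X,k}\mid S_X^{k-1},S_Z^k)$ exists, and
\begin{equation}\label{rates}
\bar H(A)=\min_{U\supseteq A}F(U)+\ed,\qquad\bar H(X\cc Z)=\eta(X\cc Z)+\ed.
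\end{equation}
Moreover, uniformly in $k\ge1$,
\begin{equation}\label{forget}
I(S_{X,0};S_V^{-k}\mid S_X^{-1},S_Z^0)\le Ce^{-ck}+\ed.
\end{equation}
\end{theorem}
\begin{proof}
Let $U=\cl A$ and $E_k=H(S_{A,0}\mid S_A^{-1},S_V^{-k})$. By Lemma~\ref{lem:local}, $E_k=e_k(A)+\ed$ uniformly in $k\le L$. By \eqref{onestep},
\[
E_L\le\bar H(A)\le\bar H(U)\le F(U)+\ed.
\]
With \eqref{cover} this gives the first formula in \eqref{rates}. The left side of \eqref{forget} is at most $I(S_{A,0};S_V^{-k}\mid S_A^{-1})=\bar H(A)-E_k$. This proves \eqref{forget} for $k\le L$, and monotonicity extends it to larger $k$.

Finally, let $\eta_k=\tH(S_{X,k}\mid S_X^{k-1},S_Z^k)$. The same comparison in the tree model gives $0\le\eta_n-\eta_k\le e_n(A)-e_k(A)\le Ce^{-ck}$ for $n\ge k$. By \eqref{forget} and Lemma~\ref{lem:local}, $\bar H(X\cc Z)=\eta_L+\ed$, which completes the proof.
\end{proof}

\subsection{d-Separation for Typical Parameters}
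For any disjoint $X,Y,Z$, which need not exhaust $V$, Theorem~\ref{thm:rate} gives
\begin{equation}\label{limit}
\bar I(Y\ra X\cc Z)=I^*+\ed,\qquad I^*\triangleq\lim_{n\ra\infty}\tI(S_{X,n};S_Y^n\mid S_X^{n-1},S_Z^n).
\end{equation}
Whether $I^*$ vanishes is decided by a subgraph of $G$ that depends on what is observed.

\begin{definition}
For $W\subseteq V$, the \emph{pruned network} $G_W$ has nodes $(v,t)$ with $v\in W$ and $t\le0$. It has an edge $(w,s)\ra(v,t)$ whenever $v\in\inn W$, $w\in\pa(v)$ and $s<t$.
\end{definition}

We use two facts about d-separation \cite{gvp,meek}. First, it implies conditional independence. Second, if two nodes are d-connected given a set $K$, then some subgraph without undirected cycles consists of a d-connecting path between them and one directed path from each of its colliders to $K$ \cite[Lemma~9]{meek}. We stop each directed path at its first node in $K$, which may be the collider itself.

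\begin{theorem}\label{thm:sep}
Let $W=\cl(X\cup Y\cup Z)$. If $(S_X^{-1},S_Z^0)$ d-separates $S_{X,0}$ from $S_Y^0$ in $G_W$, then $\bar I(Y\ra X\cc Z)$ is negligible. Otherwise it converges in probability to a positive constant.
\end{theorem}
\begin{proof}
Let $B=X\cup Y\cup Z$, and note that $\cl W=W$. Suppose first that the separation holds. The law $r_W$ on $n$ time steps factors according to the last $n$ times of $G_W$. Hence $r_W(S_{X,n}\mid S_X^{n-1},S_{Y\cup Z}^n)$ does not depend on $S_Y^n$, and
\[
\tI(S_{X,n};S_Y^n\mid S_X^{n-1},S_Z^n)\le\tE\,D\big(p(S_{X,n}\mid S_X^{n-1},S_{Y\cup Z}^n)\,\big\|\,r_W(S_{X,n}\mid S_X^{n-1},S_{Y\cup Z}^n)\big).
\]
By the chain rule and data processing, the sum of the right side over $n\le m$ is at most $\tE D(p(S_W^m)\|r_W(S_W^m))$. This is bounded in $m$ by \eqref{div} and \eqref{cover}. Thus $I^*=0$.

Now suppose the separation fails, and take a subgraph as above. It lies in the last $k$ times for some fixed $k$. We use the standard parity construction. Let the bit of a symbol $x$ be $\ind\{x\ne0\}$. Each node with parents in the subgraph outputs the sum modulo two of the bits of those parents, and all other nodes are independent and uniform. Given that every directed path from a collider ends in the value $0$, the two endpoints of the connecting path have the same bit, and both values are possible. So the resulting law $p^*$ on $k$ time steps has
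\[
I_0\triangleq I_{p^*}(S_{X,k};S_Y^k\mid S_X^{k-1},S_Z^k)>0.
\]
The processes outside $\inn W$ are uniform under $p^*$, so $p^*$ equals $r_W$ for a suitable choice of target rows. Choose $\tau>0$ so that this information exceeds $I_0/2$ for every law within total variation distance $3\tau$ of $p^*$.

Return to the tree model, and let $j=n-k$. Let $\alpha$ be the posterior law of $S_W^j$ given $S_B^j$. It is independent of the rows after time $j$, and $\tE H(\alpha)\le C$ by \eqref{decode}. With probability at least $1/2$ we have $H(\alpha)\le2C$, and then at most $e^{2C/\tau}$ histories $y$ carry all but $\tau$ of the mass of $\alpha$.

For these histories, the laws $r_W(\cdot\mid y)$ of the next $k$ steps involve a bounded number of rows. A row shared by two histories has the same target for both. By full support, there is $p_0>0$, independent of $n$, such that all these laws are within $\tau$ of $p^*$ with conditional probability at least $p_0$. In that case $\sum_y\alpha(y)r_W(\cdot\mid y)$ is within $2\tau$ of $p^*$.

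The true law of the next $k$ steps given $S_B^j$ is $\sum_y\alpha(y)p(\cdot\mid y)$. By \eqref{div}, \eqref{cover} and Pinsker's inequality, its expected distance from the previous mixture tends to zero. Therefore
\[
\tI(S_{X,n};S_Y^n\mid S_X^{n-1},S_Z^n)\ge\tI(S_{X,n};S_{Y,j+1}^n\mid S_X^{n-1},S_Y^j,S_Z^n)\ge\big(p_0/2-o(1)\big)I_0/2,
\]
and $I^*>0$.
\end{proof}

\section{The Size of the Estimation Bias}
We now take the setting of \cite{sc}, in which $X,Y,Z$ partition $V$ and $Z$ may be empty. Write $\bar I=\bar I(Y\ra X\cc Z)$ and $A=X\cup Z$. Let $X'$ be the set of processes in $X$ that have a parent in $Y$, so that $F_A(X)=h(X)+g(X')$. Uniformly in $k\ge d$, the Markov property and \eqref{onestep} give
\begin{align}
\bar I&=\bar H(X\cc Z)-h(X)+\ed,\label{di}\\
\bar I\le\bar I_T^{(k)}&=H(S_{X,0}\mid S_{A,-k}^{-1},S_{Z,0})-h(X)+\ed\le g(X')+\ed.\label{tdi}
\end{align}

\begin{theorem}\label{thm:bias}
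The following hold.
\begin{enumerate}
\item[(a)] Uniformly in $k\ge1$, we have $0\le\bar I-\bar I_P^{(k)}\le Ce^{-ck}+\ed$.
\item[(b)] If no $v\in X'$ has $\pa(v)\subseteq\cl A$, then $I^*=g(X')$ and $\sup_{k\ge d}(\bar I_T^{(k)}-\bar I)$ is negligible.
\item[(c)] If some $v\in X'$ has $\pa(v)\subseteq\cl A$, then $I^*<g(X')$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is \eqref{forget}, since $\bar I-\bar I_P^{(k)}=I(S_{X,0};S_V^{-k-1}\mid S_X^{-1},S_Z^0)$.

For (b), let $U=\cl A$. The hypothesis says that $F_U(X)=F_A(X)$. By \eqref{rates} and \eqref{onestep},
\[
\bar H(X\cc Z)\ge\bar H(X\cc U\setminus X)=\bar H(U)-H(S_{U\setminus X,0}\mid S_U^{-1})\ge F_U(X)-\ed.
\]
Hence $\bar I\ge g(X')-\ed$ by \eqref{di}, and \eqref{tdi} gives the claim.

For (c), work in the tree model, and let $\alpha$ be the posterior law of $S_{\pa(v)}^{n-1}$ given $S_A^{n-1}$. By \eqref{decode}, $\tE H(\alpha)\le C$, so $\tE\sum_y\alpha(y)^2\ge\tE e^{-H(\alpha)}\ge e^{-C}$. The law of $S_{v,n}$ given $S_A^{n-1}$ is a mixture, with weights $\alpha$, of independent rows that are also independent of $\alpha$. Its mean squared Euclidean distance from the uniform vector is therefore $\tE\sum_y\alpha(y)^2$ times that of a single row. Pinsker's inequality gives $\tH(S_{v,n}\mid S_A^{n-1})\le\ell_v-c$ for all $n$. Every other $w\in X$ has $\tH(S_{w,n}\mid S_A^{n-1})\le F_A(\{w\})$. Summing gives $\eta(X\cc Z)\le F_A(X)-c$, and so $I^*\le g(X')-c$.
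\end{proof}

It remains to find the TDI in case (c). For this we let every process depend on its own past, as is usual for DI graphs \cite{quinn}. Define
\begin{equation}
\psi(\kappa)\triangleq\min_{U\supseteq A}\{\ell(U)+(\kappa-1)F(U)\},\qquad\kappa\ge1.
\end{equation}
This function is concave and piecewise linear. Its first slope is $F(A)$, because $A$ is the only minimizer at $\kappa=1$, and its last slope is $F(\cl A)$. When $\cl A\ne A$, let $1<\kappa_-\le\kappa_+$ be its first and last breakpoints.

\begin{theorem}\label{thm:window}
Suppose that $v\in\pa(v)$ for all $v$ and that $\cl A\ne A$. Let $k\ge d$ and $k/d\ra\kappa<\infty$. Then, in probability,
\begin{equation}
\bar I_T^{(k)}\ra\begin{cases}g(X'),&\kappa<\kappa_-,\\ I^*,&\kappa>\kappa_+.\end{cases}
\end{equation}
In case (c) of Theorem~\ref{thm:bias}, the bias thus tends to the same positive constant for every $\kappa<\kappa_-$. If $Z=\emptyset$, the bias tends to $\psi'(\kappa)-F(\cl A)$ whenever $\kappa$ is not a breakpoint.
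\end{theorem}
\begin{proof}
We first show that, for $k\ge d$,
\begin{equation}\label{static}
d\psi(k/d)-\log\Lambda\le\cut(A\times[1,k])\le d\psi(k/d).
\end{equation}
The upper bound holds because $U\times[1,k]$ has cost $d\ell(U)+(k-d)F(U)$.

For the lower bound, take any finite $Q\supseteq A\times[1,k]$. Suppose $Q$ has $n_v$ nodes of process $v$, of which $m_v$ have all their parents in $Q$. If $m_v>0$, then $n_w\ge m_v+d-1$ for every $w\in\pa(v)$. Let $W_j=\{w:n_w\ge j+d-1\}$ for $j\ge1$. Since $v\in\pa(v)$, we have $v\in\inn W_j$ for all $j\le m_v$. Hence
\[
\cost(Q)=\sum_v(\ell_vn_v-g_vm_v)\ge(d-1)\ell(W_1)+\sum_{j\ge1}F(W_j).
\]
The sets $W_1\supseteq\dots\supseteq W_{k-d+1}$ contain $A$. If $W$ minimizes $F$ among them, the right side is at least $(d-1)\ell(W)+(k-d+1)F(W)$. This proves \eqref{static}.

By Theorem~\ref{thm:cut}, $H(S_{A,1}^k)/d-\psi(k/d)\ra0$ in probability, uniformly for $k/d$ in bounded subsets of $[1,\infty)$. The increments $H_k\triangleq H(S_{A,0}\mid S_{A,-k}^{-1})$ of the block entropy are nonincreasing. So $H_k$ lies between the difference quotients on its two sides, and $H_k\ra\psi'(\kappa)$ whenever $\kappa>1$ is not a breakpoint. The same holds at $\kappa=1$, with the right derivative, because $H_k\le F(A)+\ed$. With \eqref{rates}, \eqref{di} and \eqref{tdi}, this proves the claim for $Z=\emptyset$.

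For general $Z$ and $\kappa<\kappa_-$, \eqref{onestep} gives
\[
H(S_{X,0}\mid S_{A,-k}^{-1},S_{Z,0})\ge H_k-F_A(Z)-\ed\ra F_A(X),
\]
so $\bar I_T^{(k)}\ra g(X')$ by \eqref{tdi}. For $\kappa>\kappa_+$, the chain rule and \eqref{rates} give
\[
0\le\bar I_T^{(k)}-\bar I=I(S_{X,0};S_A^{-k-1}\mid S_{A,-k}^{-1},S_{Z,0})\le H_k-\bar H(A)\ra0.\qedhere
\]
\end{proof}

Suppose, for instance, that $Y$ is a single process $y$. Let $\Delta$ be the sum of $g_v$ over the children $v\ne y$ of $y$, minus $h_y$, so that $\Delta=F(A)-F(V)$. If $X$ contains a child of $y$, then the bias persists exactly when $\Delta>0$, and it disappears in one step at
\begin{equation}\label{kappa}
\kappa_-=\kappa_+=1+\ell_y/\Delta.
\end{equation}
Informally, the children reveal $y$ faster than $y$ generates new randomness, with surplus $\Delta$ per step. The window must be long enough for this surplus to pay for the $d\ell_y$ nats of the initial context of $y$.

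Theorem~\ref{thm:bias}(a) gives one way to avoid such long windows. The PDI of order $k$ depends only on blocks of length $d+k+1$, and $k=O(\log(1/\varepsilon))$ gives error at most $\varepsilon+\ed$. When $Z=\emptyset$, the cut formula gives a second way, which needs no longer window at all.

\begin{corollary}
Let $Z=\emptyset$ and
\begin{equation}
\bar I_C\triangleq\min_{X\subseteq U\subseteq V}H(S_{U,0}\mid S_{U,-d}^{-1})-H(S_{X,0}\mid S_{V,-d}^{-1}).
\end{equation}
Then $\bar I\le\bar I_C\le\bar I_T^{(d)}$ for every $\theta$, and $\bar I_C-\bar I$ is negligible.
\end{corollary}
\begin{proof}
For every $U\supseteq X$ we have $\bar H(X)\le\bar H(U)\le H(S_{U,0}\mid S_{U,-d}^{-1})$, and $U=X$ gives the TDI. For the last claim, take $U=\cl X$ and use \eqref{onestep} and \eqref{rates}.
\end{proof}
\noindent The quantity $\bar I_C$ is computed from the same block frequencies as the usual estimator. It requires no knowledge of the graph or the priors.

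\section{Examples}
We conclude by evaluating the criteria. All processes have self-loops, and the parameters are drawn from Lebesgue measure unless stated otherwise. With $\gamma$ denoting Euler's constant, Lemma~\ref{lem:unif} gives, for all alphabet sizes,
\begin{equation}\label{euler}
g_v<1-\gamma<\tfrac12\le h_w.
\end{equation}

\emph{Two processes.} By \eqref{euler}, $\Delta<0$, so the bias is negligible for all alphabets, with or without feedback. The gap seen in the pairwise simulations of \cite{sc} therefore vanishes exponentially as the order grows. This conclusion depends on the prior. For two binary processes on a complete graph with $\mathrm{Beta}(1/4,1/4)$ rows, $h_v=\pi/2+\log2-2$. The DI then tends to $h_v\approx0.264$, while $\bar I_T^{(d)}$ tends to $g_v\approx0.429$.

\emph{Three processes.} On the complete graph with a binary source and ternary $X$ and $Z$, we have $\Delta=2(\log3-5/6)-1/2\approx0.031$. The bias persists, and by \eqref{kappa} its removal takes a window of about $23.7d$.

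\emph{Binary networks.} Here $h_v=1/2$ and $g_v=g\triangleq\log2-1/2\approx0.193$. If $y$ has $m$ children besides itself, then $\Delta=mg-1/2$, which is positive exactly when $m\ge3$. The DI from $y$ to the rest of the network tends to $\min\{mg,1/2\}$, while $\bar I_T^{(d)}$ tends to $mg$. The ratio of the two is thus unbounded in $m$. The same holds for individual edges, each conditioned on all remaining processes. Every edge from $y$ to another process has limiting $\bar I_T^{(d)}$ equal to $g$, yet by the chain rule the true limits sum to at most $1/2$. For $m=3$, the critical window is about $9.73d$.

\emph{An unobserved mediator.} For the chain $y\ra w\ra x$, \eqref{euler} gives $\cl\{x,y\}=\{x,y\}$, and the pruned network has no edge into $x$. So $\bar I(y\ra x)$ is negligible, although $y$ and $x$ are d-connected in the original network. Now take binary alphabets and give $w$ two more children $z_1,z_2$. The closure of $\{x,y,z_1,z_2\}$ contains $w$, and $\bar I(y\ra x\cc z_1,z_2)$ tends to a positive constant by Theorem~\ref{thm:sep}.

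These results concern independent rows and large $d$. They do not cover low-dimensional families such as generalized linear models, whose rows are strongly dependent.

\end{document}
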